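\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\prox}{{\mathbf{prox}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\Min}{minimize}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Adaptive smoothing in proximal linearized iteratively reweighted least squares: a sharp finite length criterion for definable problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal linearized iteratively reweighted least squares (PL-IRLS) algorithm of Zhang, Sun and Cheng minimizes a smoothed version of $f(x)+s(x)+\sum_i\|B_ix-b_i\|$, with a fixed smoothing parameter $\eps$. A standard way to reach the original problem is to replace $\eps$ by $(1-d(\eps))\eps$ whenever the gradient residual falls below a tolerance $\tau(\eps)$. Let $d$ and $\tau$ be continuous, definable in an o-minimal structure and bounded below by a power of $\eps$, with $\sup d<1$, $\tau\to0$ and $\int_0\tau/d<\infty$. We prove that all bounded sequences have finite length on all definable problems if and only if $\int_0 d/\tau<\infty$. The classical rule, with $d$ constant and $\tau=\kappa\eps$, just violates this condition. We construct a semi-algebraic problem with a convex constraint on which its bounded iterates cluster along a whole circle. If $f$ is zero, the indicator of a convex polyhedron or an $\ell_0$ penalty, and $s$ is definable, we show that bounded sequences of the classical rule do have finite length. With $d$ constant, every tighter tolerance $\kappa\eps^\beta$, $\beta>1$, can fail even for $f=0$. Thus solving the smoothed problems too accurately can destroy convergence.
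\end{abstract}

\section{Introduction}
This paper concerns the nonconvex and nonsmooth problem
\begin{equation*}
(M)\qquad \Min_{x\in\RR^n}\ F(x):=f(x)+s(x)+\sum_{i=1}^m\|B_ix-b_i\|,
\end{equation*}
where $\|\cdot\|$ is the Euclidean norm, the matrices $B_i$ are not all zero, and the following hold throughout.

(A) The function $f:\RR^n\to(-\infty,+\infty]$ is proper, lower semicontinuous and bounded below. It is accessed through $\prox_c^f(y):=\arg\min_x\{f(x)+\frac c2\|x-y\|^2\}$.

(B) The function $s$ has an $L_s$-Lipschitz gradient, with $L_s>0$.

We write $\iota_X$ for the indicator function of a set $X$. Three models from \cite{ZSC} show the scope of (M).

\textbf{Example 1.} (Sparse $\ell_1$-norm regression) $F(x)=\lambda\|x\|_0+\|Ax-b\|_1$.

\textbf{Example 2.} (Cosparse least squares) $F(x)=\iota_\Omega(x)+\frac\lambda2\|\Phi x-b\|^2+\|\Psi x\|_1$.

\textbf{Example 3.} (Robust principal component analysis) $F(X)=\lambda\rank(X)+\|D-X\|_1$.

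Zhang, Sun and Cheng \cite{ZSC} replace $F$ by
\begin{equation}\label{smooth}
F_\eps(x):=f(x)+h(x,\eps),\qquad h(x,\eps):=s(x)+\sum_{i=1}^m\sqrt{\|B_ix-b_i\|^2+\eps^2}.
\end{equation}
Using the Kurdyka--{\L}ojasiewicz (KL) framework of \cite{BST}, they show that bounded PL-IRLS sequences converge to a critical point of $F_\eps$ when $\eps$ is fixed. To solve (M) itself, $\eps$ must tend to zero, and it is commonly lowered in response to the progress of the iterates. Chartrand and Yin \cite{CY} cut their parameter by a fixed factor when the iterates stall. The smoothing methods of Zhang and Chen \cite{ZC} and Chen \cite{Chen} use what we call the \emph{classical rule}: replace $\eps$ by $\sigma\eps$, where $0<\sigma<1$, once the gradient residual is at most $\kappa\eps$. Their theorems give stationarity of cluster points. They do not say whether the iterates converge.

Whole-sequence results with vanishing smoothing are recent. Xu, Li and Pong \cite{XLP} obtain one for a variable smoothing method (compare \cite{BW}), under a KL assumption and for a range of prescribed decay rates. Tao \cite{Tao1} proves finite length for a full-splitting method for fractional programs under lifted KL and schedule conditions, and gives counterexamples for methods of that type in \cite{Tao2}. For reweighted $\ell_1$ methods, see \cite{WZW}. Under an adaptive rule the schedule is not known in advance, and an arbitrarily long plateau may be followed by a sudden cut. We know of no earlier result that decides convergence of the classical rule on semi-algebraic problems.

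We study rules with a relative cut $d(\eps)$ and a tolerance $\tau(\eps)$. They are required to be \emph{admissible} (Definition \ref{adm}): continuous, definable and bounded below by a power of $\eps$, with $\sup d<1$, $\tau\to0$ and $\int_0\tau/d<\infty$. There are three main results.
\begin{enumerate}
\item For an admissible rule, all bounded sequences on all definable problems have finite length if and only if
\begin{equation}\label{crit}
\int_0\frac{d(\eps)}{\tau(\eps)}\,\mathrm d\eps<\infty
\end{equation}
(Theorems \ref{main} and \ref{nec}). Under a closedness condition on $f$, met in Examples 1--3, the limit is stationary for the original problem (M).
\item The classical rule can produce a bounded sequence that does not converge, with $s$ semi-algebraic and $f$ the indicator of a convex parabolic cylinder. Even the points that pass the test fail to converge (Theorem \ref{circle}).
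\item For definable $s$, bounded sequences of the classical rule have finite length if $f$ is zero, the indicator of a convex polyhedron, or $\lambda\|\cdot\|_0$ (Theorem \ref{flat}). The exponent $1$ in the tolerance cannot be increased, even for $f=0$ (Theorem \ref{circle}).
\end{enumerate}
For constant $d$ and $\tau=\kappa\eps^\beta$, these results also decide convergence (Corollary \ref{powers}). For general rules we characterize finite length only.

Section 2 collects preliminaries and Section 3 states the algorithm. Sections 4 and 5 contain the positive and the negative results. Section 6 treats other smoothings and several blocks of variables, and Section 7 returns to the applications of \cite{ZSC}.

\section{Notations and Preliminaries}
\subsection{Basic concepts of nonconvex-nonsmooth optimization}
We write $u\asymp v$ if $u/v$ lies between two positive constants, and $\int_0$ for an integral over a small interval $(0,\bar\eps)$. The letter $C$ denotes constants that may change from line to line.

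The Fr\'echet subdifferential $\hat\partial f(x)$ at $x\in\dom f$ consists of the $\xi$ with $f(y)\ge f(x)+\langle\xi,y-x\rangle+o(\|y-x\|)$. It is empty outside $\dom f$. The limiting subdifferential $\partial f(x)$ consists of the limits of $\xi^k\in\hat\partial f(x^k)$ with $x^k\to x$ and $f(x^k)\to f(x)$; see \cite{RW}. If a curve $x(t)$ and the function $f(x(t))$ are differentiable at $t$, then increments of both signs give
\begin{equation}\label{chain}
(f\circ x)'(t)=\langle\xi,x'(t)\rangle\qquad\text{for every }\xi\in\hat\partial f(x(t)).
\end{equation}
We call $x$ \emph{stationary} for (M) if
\begin{equation}\label{stat}
0\in\partial f(x)+\nabla s(x)+\sum_{i=1}^mB_i^T\,\partial\|\cdot\|(B_ix-b_i).
\end{equation}
Local minimizers are stationary. If $\partial f=\hat\partial f$, a stationary point is critical, that is, $0\in\partial F(x)$. To identify limits we use the following condition.

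(C) Either $f$ is continuous on its domain, or the graph of $\partial f$ is closed.

The Fr\'echet subdifferentials of $\lambda\|\cdot\|_0$ and $\lambda\rank$ are $\{\xi:\xi_ix_i=0\ \forall i\}$ and $\{V:X^TV=0,\ VX^T=0\}$. Their graphs are closed, so both functions satisfy (C) and $\partial f=\hat\partial f$.

\subsection{Definable functions}
\emph{Definable} refers to a fixed o-minimal structure on the real field. The semi-algebraic sets form the basic example. Any such structure can be enlarged to contain $\exp$, and hence $\log$ and all real powers \cite{Spe}. Problem (M) is definable if $f$ and $s$ are. We use the following facts from \cite{vdD}.

\begin{lemma}[Tame geometry]\label{tame}
\begin{enumerate}
\item[(i)] Sets and functions given by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.
\item[(ii)] Up to finitely many points, the domain of a definable function of one variable splits into finitely many open intervals on which the function is $C^1$ and monotone. In a definable family, the number of intervals is bounded.
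\item[(iii)] For small $\eps>0$, a definable family of subsets of $\RR$ indexed by $\eps$ is an ordered disjoint union of a fixed number of points and open intervals, whose endpoints are infinite or are definable functions of $\eps$.
\end{enumerate}
\end{lemma}

In particular, a definable function has a limit in $[-\infty,+\infty]$ at $0^+$, and \emph{a bounded definable curve has an integrable derivative near $0$}. If $u\ge0$ is definable and integrable near $0$, then $\eps u(\eps)\to0$, and near $0$ the function $u$ is bounded or decreasing.

\section{The proposed algorithm}
The Hessian of $r\mapsto\sqrt{\|r\|^2+\eps^2}$ lies between $0$ and $I/\eps$. Hence $\nabla_xh(\cdot,\eps)$ is globally Lipschitz with constant
$$L(\eps):=L_s+\frac1\eps\sum_{i=1}^m\|B_i\|^2 .$$
We use this constant in place of the local one in \cite{ZSC}.

\begin{definition}[Admissible rule]\label{adm}
A pair of continuous definable functions $d,\tau:(0,\bar\eps]\to(0,\infty)$ is admissible if $\sup d<1$, $\tau(\eps)\to0$ as $\eps\to0$, both functions are at least $\eps^N$ near $0$ for some $N$, and $\int_0\tau/d<\infty$.
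\end{definition}

Fix such a rule and a number $\gamma>1$. \emph{Adaptive PL-IRLS} is the following method.
\begin{enumerate}
\item[1] Initialization: choose $x^0\in\dom f$ and $\eps_0\in(0,\bar\eps]$, and set $j=0$.
\item[2] For $k=0,1,\dots$, with $c_j:=\gamma L(\eps_j)$ and $\tau_j:=\tau(\eps_j)$:
\begin{enumerate}
\item[(a)] Form the weights $y_i^k=\frac12(\|B_ix^k-b_i\|^2+\eps_j^2)^{-1/2}$ and take
$$x^{k+1}\in\prox_{c_j}^f\Big(x^k-\frac1{c_j}\Big[\nabla s(x^k)+2\sum_{i=1}^my_i^kB_i^T(B_ix^k-b_i)\Big]\Big).$$
\item[(b)] If $c_j\|x^{k+1}-x^k\|\le\tau_j$, set $\bar x^j=x^{k+1}$ and $\eps_{j+1}=(1-d(\eps_j))\eps_j$, and increase $j$ by one.
\end{enumerate}
\end{enumerate}
Step (a) is the step of \cite{ZSC}; the bracket equals $\nabla_xh(x^k,\eps_j)$. The steps taken with parameter $\eps_j$ form \emph{stage} $j$. We denote their total length by $\Lambda_j$, call $\bar x^j$ the \emph{accepted point}, and put $\Delta_j:=\eps_{j-1}-\eps_j$. The classical rule is $d\equiv1-\sigma$, $\tau(\eps)=\kappa\eps$.

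\textbf{Remark:} For $u\in\{d,\tau\}$, the definable function $\eps u'(\eps)/u(\eps)$ has a limit at $0$. By l'H\^opital's rule it equals $\lim\log u(\eps)/\log\eps\in[0,N]$. Therefore, near $0$,
\begin{equation}\label{reg}
|u'(\eps)|\le Cu(\eps)/\eps,\qquad u(z)\asymp u(\eps)\ \text{ whenever } z\asymp\eps .
\end{equation}
The numbers $\eps_j$ decrease to $0$, with $\eps_{j-1}\asymp\eps_j$, $\tau_{j-1}\asymp\tau_j$ and $\Delta_j\asymp\eps_jd(\eps_j)$. Comparing sums with integrals, we obtain
\begin{equation}\label{sums}
\sum_j\eps_j\tau_j<\infty,\qquad\text{and}\qquad \eqref{crit}\iff\sum_j\frac{\Delta_j^2}{\eps_j\tau_j}<\infty .
\end{equation}
Moreover, \eqref{crit} forces $\eps d(\eps)/\tau(\eps)\to0$, and hence $\Delta_j=o(\tau_j)$.

\section{Convergence analysis}
The proof does not use a KL inequality. It has three steps.
\begin{enumerate}
\item The values of $F_\eps$ at points with residual $O(\tau)$ lie in finitely many bands of width $O(\tau)$. At such a point, $\partial_\eps F_\eps$ nearly equals the velocity of the band.
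\item Up to a constant factor and its last step, the length of a stage is at most its decrease divided by $\tau_j$.
\item Up to errors that are summable after division by $\tau_j$, a cut lifts the current point relative to its band by only $O(\Delta_j^2/\eps_j)$. This limits the decrease available to later stages.
\end{enumerate}
The bound on the width is a quantitative Sard theorem of the kind due to Yomdin \cite{Yom}. Proving such bounds along selected definable curves follows Kurdyka \cite{Kur} and D'Acunto and Kurdyka \cite{DK}.

\subsection{Objective function properties}
Differentiating \eqref{smooth} gives
\begin{equation}\label{heps}
0\le\partial_\eps h\le m,\qquad 0\le\partial_\eps^2h\le m/\eps .
\end{equation}
With Section 6 in mind, we allow a more general $h$ in Lemmas \ref{bands} and \ref{ledger}.

(H) The function $f$ is definable, $h$ is definable and $C^1$ in $(x,\eps)$ for $\eps>0$, and $F_\eps=f+h(\cdot,\eps)$. The set $K$ is a closed ball, and $|\partial_\eps h|\le M$ on $K\times(0,\bar\eps]$.

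\begin{lemma}[Bands of nearly critical values]\label{bands}
Assume (H), let $\tau$ be positive and definable, and let $C_0>0$. Suppose that
$$Z(\eps):=\{x\in K:\dist(0,\hat\partial F_\eps(x))\le C_0\tau(\eps)\}$$
is nonempty for arbitrarily small $\eps$. Then, for small $\eps$, there are a definable partition $Z(\eps)=Z_1(\eps)\cup\dots\cup Z_p(\eps)$, definable $C^1$ functions $P_i,W_i$, and a nonincreasing integrable definable function $g$ with these properties.
\begin{enumerate}
\item[(i)] $0\le W_i\le C\tau$, and $(P_{i+1}-P_i)/\tau\to+\infty$ as $\eps\to0$.
\item[(ii)] $|P_i'|\le2M+\tau g$ and $|W_i'|\le2M+\tau g$.
\item[(iii)] For each $x\in Z_i(\eps)$ there is $\theta=\theta(x,\eps)\in[-2,2]$ such that
$$F_\eps(x)=P_i(\eps)+\theta W_i(\eps),\qquad |\partial_\eps h(x,\eps)-P_i'(\eps)-\theta W_i'(\eps)|\le\tau(\eps)g(\eps).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $x(t)\in Z(\eps(t))$ and that $x(t)$, $\eps(t)$ and $F_{\eps(t)}(x(t))$ are differentiable. Since $\hat\partial F_\eps=\hat\partial f+\nabla_xh$, formula \eqref{chain} gives
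\begin{equation}\label{curve}
\Big|\frac{\mathrm d}{\mathrm dt}F_{\eps(t)}(x(t))-\partial_\eps h(x(t),\eps(t))\,\eps'(t)\Big|\le C_0\tau(\eps(t))\|x'(t)\| .
\end{equation}

\textit{(i)} Let $V(\eps)=F_\eps(Z(\eps))$. For $v\in V(\eps)$ select definably a point $x(v,\eps)\in Z(\eps)$ of value $v$. Fix $\eps$. Up to finitely many points, $V(\eps)$ splits into intervals on which all coordinates of $x(\cdot,\eps)$ are $C^1$ and monotone. Their number is bounded independently of $\eps$, and on each of them the curve has length at most $n\operatorname{diam}K$. By \eqref{curve}, $1\le C_0\tau(\eps)\|\partial_vx\|$ there. Hence $V(\eps)$ has measure $O(\tau(\eps))$.

Apply Lemma \ref{tame}(iii) to $V(\eps)$. Each gap between consecutive pieces, divided by $\tau$, has a limit. Split $V(\eps)$ at the gaps for which this limit is infinite. This gives ordered nonempty groups $V_1(\eps),\dots,V_p(\eps)$ of diameter $O(\tau)$. Let $Z_i(\eps)$ be their preimages in $Z(\eps)$. Select definable curves $x_i^\pm(\eps)\in Z_i(\eps)$ such that
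$$P_i:=F_\eps(x_i^-),\qquad W_i:=F_\eps(x_i^+)-F_\eps(x_i^-)\ge\tfrac12\operatorname{diam}V_i(\eps).$$
Then (i) holds.

\textit{(ii)} By \eqref{curve}, both $|P_i'|$ and $|W_i'|$ are at most $2M+C_0\tau(\|(x_i^-)'\|+\|(x_i^+)'\|)$. The two curves are bounded and definable, so their derivatives are integrable.

\textit{(iii)} Put $\theta=(F_\eps(x)-P_i)/W_i$, with $\theta=0$ if $W_i=0$. Then $|\theta|\le2$ and the first identity holds. Let
$$g_i(\eps):=\sup_{x\in Z_i(\eps)}\frac{|\partial_\eps h(x,\eps)-P_i'(\eps)-\theta(x,\eps)W_i'(\eps)|}{\tau(\eps)} .$$
This function is finite and definable. Select a definable curve $x(\eps)\in Z_i(\eps)$ attaining at least half of the supremum, and write $\theta(\eps)=\theta(x(\eps),\eps)$. Differentiating $F_\eps(x(\eps))=P_i+\theta W_i$ and using \eqref{curve}, we get
$$\tfrac12g_i\le C_0\|x'\|+|\theta'|W_i/\tau\le C(\|x'\|+|\theta'|).$$
The right side is integrable because $x$ and $\theta$ are bounded and definable. Add up the finitely many integrable functions found in (ii) and (iii). If the sum is unbounded, it is decreasing near $0$ and serves as $g$. Otherwise take a constant.
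\end{proof}

\subsection{Iteration sequences and accepted points}
The first lemma records the standard estimates for a proximal gradient step \cite{BST}. Put $\rho=(\gamma-1)/(2\gamma)$.

\begin{lemma}[Basic properties]\label{basic}
Every step $x\to x^+$ of stage $j$ satisfies
\begin{equation}\label{step}
F_{\eps_j}(x)-F_{\eps_j}(x^+)\ge\rho c_j\|x^+-x\|^2,\qquad \dist(0,\hat\partial F_{\eps_j}(x^+))\le2c_j\|x^+-x\| .
\end{equation}
If the sequence is bounded or $\inf F>-\infty$, then every stage is finite and, for $j\ge1$,
\begin{equation}\label{length}
\dist(0,\hat\partial F_{\eps_j}(\bar x^j))\le2\tau_j,\qquad
\Lambda_j\le\frac{F_{\eps_j}(\bar x^{j-1})-F_{\eps_j}(\bar x^j)}{\rho\tau_j}+C\eps_j\tau_j .
\end{equation}
\end{lemma}
\begin{proof}
Write $h$ for $h(\cdot,\eps_j)$. The definition of $x^+$ gives $f(x^+)+\langle\nabla h(x),x^+-x\rangle+\frac{c_j}2\|x^+-x\|^2\le f(x)$. Adding the descent inequality for $h$ proves the first estimate. The optimality condition gives $c_j(x-x^+)+\nabla h(x^+)-\nabla h(x)\in\hat\partial F_{\eps_j}(x^+)$, which proves the second. A step that fails the test lowers $F_{\eps_j}$ by at least $\rho\tau_j\|x^+-x\|\ge\rho\tau_j^2/c_j$, so the stage is finite. Summing these decreases, and noting that the last step has length at most $\tau_j/c_j$, yields \eqref{length}.
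\end{proof}

By \eqref{heps}, a cut does not increase $F_\eps(x)$ either. Hence the smoothed objective values are nonincreasing along the whole run.

The second lemma compares the value at an accepted point with its tangent prediction
$$T_j:=F_{\eps_{j-1}}(\bar x^{j-1})-\Delta_j\,\partial_\eps h(\bar x^{j-1},\eps_{j-1}).$$

\begin{lemma}[Summability]\label{ledger}
Assume (H), and let the rule be admissible with $\Delta_j=O(\tau_j)$. Let $\bar x^j\in K$ be any points with $\dist(0,\hat\partial F_{\eps_j}(\bar x^j))\le C_0\tau_j$. Suppose that, for all large $j$,
$$F_{\eps_j}(\bar x^j)\le T_j+e_j,\qquad\text{where } e_j\ge0\text{ and }\sum_je_j/\tau_j<\infty .$$
Then $\sum_j\big(T_j+e_j-F_{\eps_j}(\bar x^j)\big)/\tau_j<\infty$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{bands} and discard finitely many indices. For $u\in\{P_i,W_i\}$ put
$$R_j(u):=|u(\eps_j)-u(\eps_{j-1})+\Delta_ju'(\eps_{j-1})|\le\int_{\eps_j}^{\eps_{j-1}}|u'(\eps)-u'(\eps_{j-1})|\,\mathrm d\eps .$$
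We claim that $\sum_jR_j(u)/\tau_j<\infty$. The function $u'$ is monotone near $0$. If it is bounded, then $R_j(u)/\tau_j\le C|u'(\eps_j)-u'(\eps_{j-1})|$ because $\Delta_j=O(\tau_j)$, and the sum telescopes. Otherwise $u'$ has constant sign and $|u'|$ increases to infinity as $\eps\downarrow0$. Lemma \ref{bands}(ii) then gives $|u'|\le2\tau g$ near $0$, so that
$$R_j(u)\le\int_{\eps_j}^{\eps_{j-1}}|u'|\le C\tau_j\int_{\eps_j}^{\eps_{j-1}}g .$$
This proves the claim. Since $g$ is nonincreasing and integrable, the numbers
$$\omega_j:=\frac1{\tau_j}\Big(e_j+\Delta_j\tau_{j-1}g(\eps_{j-1})+\sum_{i=1}^p\big(R_j(P_i)+2R_j(W_i)\big)\Big)$$
are summable.

Write $\theta_j=\theta(\bar x^j,\eps_j)$. If $\bar x^{j-1}\in Z_i(\eps_{j-1})$, then Lemma \ref{bands}(iii) gives
\begin{equation}\label{ride}
F_{\eps_j}(\bar x^j)\le T_j+e_j\le P_i(\eps_j)+\theta_{j-1}W_i(\eps_j)+\omega_j\tau_j .
\end{equation}
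The right side is $P_i(\eps_j)+O(\tau_j)$. By Lemma \ref{bands}(i), for large $j$ the point $\bar x^j$ cannot lie in a band of index larger than $i$. The band index is therefore eventually nonincreasing, and hence eventually constant. From then on, \eqref{ride} reads
\begin{equation}\label{abel}
0\le\frac{T_j+e_j-F_{\eps_j}(\bar x^j)}{\tau_j}\le(\theta_{j-1}-\theta_j)\frac{W_i(\eps_j)}{\tau_j}+\omega_j .
\end{equation}
The sequence $W_i(\eps_j)/\tau_j$ is bounded and eventually monotone, and $|\theta_j|\le2$. Summation by parts shows that the right side has bounded partial sums.
\end{proof}

\subsection{Convergence to a stationary point}
\begin{theorem}[Main result: sufficiency]\label{main}
Let (M) be definable, let the rule be admissible and satisfy \eqref{crit}, and let $\{x^k\}$ be a bounded sequence generated by adaptive PL-IRLS.
\begin{enumerate}
\item[(i)] We have $\sum_k\|x^{k+1}-x^k\|<\infty$, so $x^k$ converges to a point $x^*$.
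\item[(ii)] If (C) holds, then $x^*$ is stationary for (M).
\item[(iii)] If (M) is semi-algebraic, $d$ is constant and $\tau=\kappa\eps^\beta$ with rational $\beta\in(0,1)$, then $\|x^k-x^*\|=O(k^{-\alpha})$ for some $\alpha>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{(i)} Put $e_j=m\Delta_j^2/(2\eps_j)$. Taylor's formula and \eqref{heps} give
$$F_{\eps_j}(\bar x^j)\le F_{\eps_j}(\bar x^{j-1})\le T_j+e_j .$$
By the remark in Section 3, $\sum e_j/\tau_j<\infty$ and $\Delta_j=O(\tau_j)$. Lemma \ref{ledger}, together with \eqref{length} and \eqref{sums}, gives $\sum\Lambda_j<\infty$.

\textit{(ii)} Let $u_i^j=(B_i\bar x^j-b_i)/\sqrt{\|B_i\bar x^j-b_i\|^2+\eps_j^2}$. By \eqref{length} there are $\xi^j\in\hat\partial f(\bar x^j)$ with $\xi^j+\nabla s(\bar x^j)+\sum_iB_i^Tu_i^j\to0$. Along a subsequence, $u_i^j\to u_i\in\partial\|\cdot\|(B_ix^*-b_i)$, and then $\xi^j$ converges to some $\xi$. The values $f(\bar x^j)$ are bounded above, so $x^*\in\dom f$. By (C), $\xi\in\partial f(x^*)$, which proves \eqref{stat}.

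\textit{(iii)} Now $g$ is semi-algebraic and integrable, so $g=O(\eps^{a-1})$ for some $a\in(0,1-\beta]$. Hence $P_i'$ and $W_i'$ are $O(\eps^{\beta+a-1})$. As $W_i\to0$, we get $W_i=O(\eps^{\beta+a})$. The right side of \eqref{abel} is therefore $O(\eps_j^a)$, and so is $\Lambda_j$. Stage $j$ has at most $1+c_j\Lambda_j/\tau_j=O(\eps_j^{-1-\beta})$ steps. Since $\eps_j$ is geometric, an iterate $x^k$ of stage $j$ satisfies $\|x^k-x^*\|=O(\eps_j^a)$ and $k=O(\eps_j^{-1-\beta})$. Take $\alpha=a/(1+\beta)$.
\end{proof}

\subsection{The classical rule with polyhedral constraints}
For the classical rule, the lift $\Delta_j^2/\eps_j$ is of the same order as $\tau_j$, so the preceding argument fails. With flat constraints, almost all of this lift is lost again over a very short distance.

\begin{theorem}\label{flat}
Let $s$ be definable. Let $f=\iota_X$ for a nonempty convex polyhedron $X$, possibly $\RR^n$, or let $f=\lambda\|\cdot\|_0$ with $\lambda>0$. Under the classical rule, every bounded sequence generated by adaptive PL-IRLS has finite length and converges to a critical point of $F$.
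\end{theorem}
\begin{proof}
First let $f=\iota_X$, where $X$ is given by $l$ linear inequalities. Throughout, $j$ is large.

\textit{Step 1: a nearby point that almost attains $T_j$.} Write $y=\bar x^{j-1}$ and $\eps=\eps_{j-1}$. Consider the $m$ numbers $\|B_iy-b_i\|$ and the $l$ slacks at $y$. The intervals $(\eps^{1-t},\eps^{1-3t}]$, for $t=3^{-1},3^{-2},\dots,t_0:=3^{-(m+l+1)}$, are disjoint. Fix a $t$ whose interval contains none of these numbers. Call a residual or slack \emph{small} if its size is at most $\eps^{1-t}$, and \emph{large} otherwise.

Setting all small residuals and slacks to zero gives one of finitely many systems of linear equations. The residual of an inconsistent system is bounded away from zero. Our system is therefore consistent, and it has a solution $\hat y$ with $\|\hat y-y\|\le C\eps^{1-t}$. For $0\le\mu\le2$ put $y(\mu)=\hat y+\mu(y-\hat y)$. Along this segment the small quantities are multiplied by $\mu$, and the large ones stay above $\frac12\eps^{1-3t}$. Hence $y(\mu)\in X$.

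Consider $\psi(\mu)=h(y(\mu),\mu\eps)$. A term with a small residual is linear in $\mu$. A term with a large residual is the norm of an affine function of $\mu$ whose speed is $O(\eps^{1-t})$. Its second derivative is therefore $O(\eps^{2-2t}/\eps^{1-3t})=O(\eps^{1+t})$. The derivative of $s(y(\mu))$ has Lipschitz constant $O(\eps^{2-2t})=O(\eps^{1+t})$. Finally, every normal to $X$ at $y$ is orthogonal to $y-\hat y$, so \eqref{length} gives $\psi'(1)=\eps\,\partial_\eps h(y,\eps)+O(\eps^{2-t})$. Thus $z:=y(\sigma)$ satisfies
\begin{equation}\label{pred}
F_{\eps_j}(z)=\psi(\sigma)\le T_j+C\eps_j^{1+t_0},\qquad \|z-y\|\le r_j:=C\eps_j^{2/3}.
\end{equation}

\textit{Step 2: reaching that level is cheap.} Put $E_j=F_{\eps_j}(z)+L_sr_j^2$ and $c=c_j$, and write $h$ for $h(\cdot,\eps_j)$. The subproblem of a step is $c$-strongly convex, and $h+\frac{L_s}2\|\cdot\|^2$ is convex. So each step of stage $j$ satisfies
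\begin{align*}
h(x^+)&\le h(x)+\langle\nabla h(x),z-x\rangle+\tfrac c2\|z-x\|^2-\tfrac c2\|z-x^+\|^2\\
&\le h(z)+\tfrac{c+L_s}2\|z-x\|^2-\tfrac c2\|z-x^+\|^2 .
\end{align*}
Let $n_j$ be the number of steps of the stage that end above the level $E_j$. These are its first steps. By induction, the $i$th of them ends at a point with $\|z-x^+\|^2\le r_j^2(1-iL_s/c)$. Hence $n_j\le c/L_s$. None of them is the last step of the stage, since \eqref{length} and the same convexity would then give
$$F_{\eps_j}(\bar x^j)\le F_{\eps_j}(z)+2\tau_jr_j+\tfrac{L_s}2r_j^2\le E_j .$$
It follows that $F_{\eps_j}(\bar x^j)\le E_j$.

The gradients $\nabla_xh$ are bounded on bounded sets, uniformly in $\eps$. So the first $n_j$ steps lower $F_{\eps_j}$ by at most $|h(y)-h(z)|\le Cr_j$. By \eqref{step} and the Cauchy--Schwarz inequality, their total length is at most $(Cn_jr_j/c)^{1/2}=O(\eps_j^{1/3})$. The next step has length at most $\|\nabla h\|/c=O(\eps_j)$. Estimating the remaining steps as in Lemma \ref{basic}, we find
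$$\Lambda_j\le C\eps_j^{1/3}+\frac{E_j-F_{\eps_j}(\bar x^j)}{\rho\tau_j}.$$
By \eqref{pred}, $E_j\le T_j+e_j$ with $e_j=C\eps_j^{1+t_0}$. Also $\Delta_j=O(\tau_j)$ and $\sum e_j/\tau_j<\infty$. Lemma \ref{ledger} now gives $\sum\Lambda_j<\infty$.

\textit{Step 3: the $\ell_0$ penalty.} The proximal map of $\lambda\|\cdot\|_0$ is hard thresholding, and the nonzero entries of its output have size at least $\sqrt{2\lambda/c_j}$. Since $c_j$ increases with $j$, any step after the first that changes the support has $c_j\|x^+-x\|^2\ge2\lambda$. By \eqref{step} there are only finitely many such steps. Afterwards the algorithm coincides with the one for $\iota_X$, where $X$ is a coordinate subspace, and so the length is finite.

In both cases the limit is critical, by the proof of Theorem \ref{main}(ii) and because $\partial f=\hat\partial f$.
\end{proof}

\section{Divergence analysis}
The examples share one mechanism. The position of an obstacle depends on a fast variable, whose equilibrium depends on $\eps$. After a cut, the obstacle moves before the slow variables can follow, and they are released.

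In all examples the only norm term is $|z|$, where $z$ is the first coordinate. Thus $c_j=\gamma(L_s+1/\eps_j)>1/\eps_j$. We use the identity
\begin{equation}\label{spring}
\frac z{\sqrt{z^2+\eps^2}}-\frac1{\sqrt2}=q\,\frac{z-\eps}\eps,\qquad q\in[q_0,1],
\end{equation}
which follows from the mean value theorem. Here $q_0>0$ depends only on a bound for $|z|/\eps$.

\subsection{Necessity of the criterion}
\begin{theorem}[Main result: necessity]\label{nec}
Let the rule be admissible with $\int_0d/\tau=\infty$. Then there is a definable problem (M) in $\RR^3$ such that, for every small $\eps_0$, adaptive PL-IRLS started at a suitable point generates a bounded sequence of infinite length. If the rule is semi-algebraic, so is the problem.
\end{theorem}
\begin{proof}
\textit{Step 1: the problem.} Put $a(z)=\max\{\tau(z),zd(z)^2\}$ and $\ell(z)=zd(z)^2/a(z)\le1$. Near $0$, the function $d/a$ equals either $d/\tau$ or $1/(zd)$. So $\int_0d/a=\infty$, and $d/a\to\infty$ by definability. Consequently
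$$\tau\le a=o(d),\qquad zd=o(\ell).$$
Choose $\bar z$ such that $d,a,\ell$ are $C^1$ and satisfy \eqref{reg} on $(0,\bar z]$. For $x=(z,u,v)$ with $0<z\le\bar z$, let $f=\min\{f_1,f_2\}$, where
\begin{align*}
f_1&=Aa(z)|u|+\delta d(z)|v-z|,\\
f_2&=Aa(z)\big(2\mu\ell(z)+\max\{|u-\mu\ell(z)|,|v-z|\}\big).
\end{align*}
The constants $A,\delta,\mu>0$ are chosen below. Put $f=0$ for $z\le0$ and $f=+\infty$ for $z>\bar z$, and let $s(x)=-z/\sqrt2$. Then (A)--(C) hold and $F\ge0$. One may picture $f_1$ as a narrow groove in the bowl $f_2$.

\textit{Step 2: the constants.} Fix a stage $j\ge1$. Write $\eps=\eps_j$, $\Delta=\Delta_j$, $c=c_j$ and $\eta=\eps\,d(\eps_{j-1})$. Then $\eta\le\min\{\eps,\Delta\}$ and $\eta\asymp\Delta\asymp\eps d(\eps)$. Let
$$I=[\eps-\eta/4,\ \eps+2\Delta],\qquad Q=I\times[0,\mu\max\nolimits_I\ell]\times I,$$
and let $Q'$ be the $\eta/4$-neighborhood of $Q$. On $Q'$ we have $z\asymp\eps$, $|u|\le C\mu\ell(\eps)+\eta$ and $|v-z|\le C\eta$. By \eqref{reg},
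$$f_2\le(CA\mu+o(1))\,\eps d(\eps)^2,\qquad \operatorname{Lip}f_1,\ \operatorname{Lip}f_2\le(C\delta+CA\mu+o(1))\,d(\eps)\qquad\text{on }Q'.$$
Here $C$, like $q_0$ in \eqref{spring}, depends only on the rule, and $o(1)$ refers to $\eps\to0$ with $A,\delta,\mu$ fixed. Choose $A$ large, then $\delta$ small, then $\mu$ small, and finally $\eps_0$ small. We can then ensure that, on $Q'$,
\begin{enumerate}
\item[(a)] $2\tau_j<Aa(z)<\delta d(z)$;
\item[(b)] $2\eps f\le(\eta/8)^2$ and $\operatorname{Lip}f\le\omega:=q_0\eta/(40\eps)$;
\item[(c)] $f_2<f_1$ whenever $|v-z|\ge\eta/2$.
\end{enumerate}

\textit{Step 3: one step.} Let $x\in Q$ and $e=z-\eps$. By \eqref{spring}, the gradient step leads to $\tilde x=(\eps+(1-\frac q{c\eps})e,\,u,\,v)\in Q$. Since $f\ge0$, we have $\frac c2\|x^+-\tilde x\|^2\le f(\tilde x)$. By (b), $x^+$ is interior to $Q'$, and
$$\xi:=c(\tilde x-x^+)\in\hat\partial f(x^+),\qquad\|\xi\|\le\omega,\qquad e^+=\Big(1-\frac q{c\eps}\Big)e-\frac{\xi_z}c .$$
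In particular $|v^+-v|\le\omega/c\le\eta/40$, and
\begin{equation}\label{fast}
\begin{aligned}
e>\eta/4&\ \Longrightarrow\ e-e^+\ge9\omega/c\ge9|v^+-v|\ \text{ and }\ e^+\ge-\eta/40,\\
|e|\le\eta/4&\ \Longrightarrow\ |e^+|\le\eta/4 .
\end{aligned}
\end{equation}
So $z^+\in I$. If $f_i$ attains the minimum at $x^+$, then $(\xi_u,\xi_v)$ is a subgradient of the convex function $f_i(z^+,\cdot,\cdot)$. Hence $v^+$ lies between $v$ and $z^+$, and $u^+$ lies between $u$ and one of $0$, $\mu\ell(z^+)$. Thus $x^+\in Q$.

Suppose that the step passes the test. Then $|\xi_u|+|\xi_v|\le2\tau_j$. By (a), $f_2$ could attain the minimum only if $(u^+,v^+)=(\mu\ell(z^+),z^+)$, but there $f_1<f_2$. So $f_1$ attains it, and (a) forces $u^+=0$ and $v^+=z^+$. Since $f$ vanishes on the line $\{u=0,\ v=z\}$, formula \eqref{chain} gives $|\xi_z|=|\xi_v|\le\tau_j$. Hence $q|e|/\eps\le2\tau_j$. In summary, a last step satisfies
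\begin{equation}\label{last}
u^+=0,\qquad v^+=z^+,\qquad |e|+|e^+|\le C\eps\tau_j=o(\eta).
\end{equation}

\textit{Step 4: one stage.} Start at $x^0=(\eps_0,0,\eps_0)$. This point is fixed by the first step, so $\bar x^0=x^0$. By induction and \eqref{last}, stage $j\ge1$ starts in $Q$ with $u=0$, $v=z$ and $e=e_0:=\Delta+o(\eta)$. By \eqref{last}, it reaches $e\le\eta/4$ before its last step. At the first such time, \eqref{fast} gives
$$v-\eps\ge e_0-\tfrac19(e_0+\eta/40)\ge\tfrac78\eta .$$
From then on $|e|\le\eta/4$. As long as $v$ keeps this value, the next iterate has $v^+-z^+>\eta/2$, so $f_2$ attains the minimum by (c). If also $u^+<\frac\mu2\min_I\ell$, then $|u^+-\mu\ell(z^+)|>|v^+-z^+|$, because $\eta=o(\ell)$. In that case $\xi_v=0$ and $v^+=v$.

The stage must end with $v=z$, so $u$ must reach $\frac\mu2\min_I\ell$. Therefore $\Lambda_j\ge\mu\ell(\eps_j)/C$. Finally, $\ell(\eps_j)\asymp\Delta_jd(\eps_j)/a(\eps_j)$ and $\int_0d/a=\infty$, so $\sum\Lambda_j=\infty$. The boxes $Q$ are uniformly bounded, and so the sequence is bounded.
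\end{proof}

\subsection{Failure of convergence}
In the next theorem $f$ is convex, and all nonconvexity lies in the smooth term.

\begin{theorem}\label{circle}
Let $d\equiv1-\sigma$ and $\tau=\kappa\eps^\beta$, with $\sigma\in(0,1)$ and $\kappa>0$. Write $x=(z,r,w)\in\RR\times\RR\times\RR^2$, and suppose that either
\begin{enumerate}
\item[(a)] $\beta\ge1$ and $f=\iota_X$ with $X=\{z\ge r^2\}$, or
\item[(b)] $\beta>1$ and $f=0$.
\end{enumerate}
Then there is a semi-algebraic $s$ satisfying (B), with $F=f+s+|z|$ bounded below, such that the following holds. For every small $\eps_0$, adaptive PL-IRLS started at a suitable point generates a bounded sequence whose cluster points form a circle of positive radius. The accepted points have exactly two cluster points.
\end{theorem}
\begin{proof}
\textit{Step 1: the problem.} In case (a), let $N=2$ and $\varrho(\eps)=\eps^{1/2}$. In case (b), choose an integer $N\ge3$ with $N/(N-1)<\beta$, and let $\varrho(\eps)=\eps^{1/(N-1)}$. Define $\lambda>1$ by $\varrho(\eps)=\lambda^8\varrho(\sigma\eps)$. Let $\chi$ be a piecewise polynomial $C^2$ function that equals $1$ on $(-\infty,1]$, equals $0$ on $[\lambda^4,\infty)$, and has $\chi'<0$ in between. Let $\delta,R>0$ be constants to be chosen, and put $r_0=R/(2\lambda^4)$. For $0<r\le r_0$ and $0\le\phi\le\pi$, set
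$$H(r,\phi)=\frac{\cos\phi}{1+\sin\phi}-2\chi\Big(\frac{R\sin\phi}r\Big)\mathbf 1_{\{\phi<\pi/2\}}.$$
Both $H$ and $\partial_\phi H$ equal $-1$ at $\phi=0$ and at $\phi=\pi$. So $H$ extends to a $C^1$ function of period $\pi$ in $\phi$. Define the $i$th \emph{wall} by
$$0<\phi-i\pi<\pi/2,\qquad r\le R\sin(\phi-i\pi)\le\lambda^4r .$$
Off the walls, $\partial_\phi H=-1/(1+|\sin\phi|)\le-\frac12$.

Let $G(r,w)=r^NH(r,\arg w)$ for $r>0$, and $G=0$ for $r\le0$. On $U=\{|r|<r_0,\ R/2<\|w\|<3R\}$, this function is semi-algebraic and $C^1$. Its gradient is Lipschitz, because each derivative of the $\chi$ term costs a factor $O(1/r)$ and $N\ge2$. Let $\zeta$ be a semi-algebraic $C^2$ function of $x$ with compact support in $\RR\times U$, equal to $1$ near $\{|z|\le1,\ |r|\le r_0/2,\ R\le\|w\|\le2R\}$. Define
$$\text{(a)}\quad s=-\frac{r^2}{\sqrt2}+\delta\zeta G,\qquad\qquad\text{(b)}\quad s=-\frac z{\sqrt2}+\zeta\Big(\frac{r^N}N-zr+\delta G\Big).$$
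Then (B) holds and $\inf F>-\infty$, so every stage is finite.

Start with $\|w\|=R$, $\phi\in(0,\pi/2)$ and $r=R\sin\phi=\lambda^8\varrho(\eps_0)$. Take $z=r^2$ in case (a) and $z=\eps_0$ in case (b). Where $\zeta=1$ we have $\nabla_ws\perp w$, and hence $\|w^+\|^2=\|w\|^2+\|w^+-w\|^2$. By \eqref{step},
$$\sum_k\|x^{k+1}-x^k\|^2\le\eps_0\big(F_{\eps_0}(x^0)-\inf F\big)/\rho\le3R^2$$
for small $\eps_0$. So $\|w\|$ stays in $[R,2R]$ as long as $z$ and $r$ are small, which the induction below ensures. We follow $\phi=\arg w$ as a real number. Each step changes it in the direction of $-\partial_\phi H$, by at most $\|w^+-w\|/R$.

\textit{Step 2: the induction hypothesis.} In stage $j$ write $\eps=\eps_j$, $c=c_j$, $\varrho=\varrho(\eps)$ and $S=\varrho^{N-1}$. In both cases $\tau_j=o(S)$ and $S/c=o(\varrho)$. Constants in $O(\delta)$ do not depend on $\delta$ or $R$, and $o(\cdot)$ refers to $\eps\to0$ with $\delta,R$ fixed. We show that stage $j$ starts with
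\begin{equation}\label{ind}
\frac r\varrho\in[\lambda^7,\lambda^9],\qquad \phi-j\pi\in(0,\tfrac\pi2),\qquad\frac{R\sin(\phi-j\pi)}\varrho\in[\lambda^7-o(1),\lambda^{13}+o(1)],
\end{equation}
and with $z=r^2$ in case (a), or $z/\eps\in[\frac12,\frac2\sigma]$ in case (b). This holds for $j=0$.

\textit{Step 3: the equations of motion.} For $t=r/\varrho\in[\lambda^{-2},\lambda^{10}]$, we claim that
\begin{equation}\label{motion}
c(r^+-r)=-S\big(\Gamma(t)+O(\delta)+o(1)\big),\qquad c\|w^+-w\|\le S\big(O(\delta)+o(1)\big),
\end{equation}
where $\Gamma$ is continuous and has the sign of $t-1$. In case (b), the first formula is claimed only after a bounded number of initial steps. We have $|\partial_rG|\le Cr^{N-1}$ and $\|\nabla_wG\|\le Cr^{N-1}+r^N/R$, with $C$ independent of $R$. This proves the second formula.

In case (a), let $z=r^2$ and $p=z/\sqrt{z^2+\eps^2}=t^2/\sqrt{1+t^4}$. The gradient step leads to $(r^2-p/c,\ r-\partial_rs/c)$. This point lies outside $X$, because $p$ is bounded below and $r\,\partial_rs=O(\eps)$. Its projection therefore has $z^+=(r^+)^2$, and $r^+=r+O(\eps)$ by nonexpansiveness. Orthogonality to the tangent of the parabola gives
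$$c(r^+-r)\big(1+2r^+(r^++r)\big)=-\partial_rs-2r^+p .$$
This is \eqref{motion} with $\Gamma(t)=2t\big(t^2/\sqrt{1+t^4}-1/\sqrt2\big)$.

In case (b), put $y=z/\eps$. By \eqref{spring}, $y^+-1=(1-\frac q{c\eps})(y-1)+\frac r{c\eps}$, where $1<c\eps\le2\gamma$ and $r=o(1)$. Take $\delta\le\frac12$. After a bounded number of steps, $|y-1|\le\delta$, and this persists for the rest of the stage. The earlier steps fail the test, since $c|z^+-z|\ge q_0\delta-o(1)$, and they move $r$ and $w$ by $o(\varrho)$. Afterwards $c(r^+-r)=z-r^{N-1}-\delta\,\partial_rG$ gives \eqref{motion} with $\Gamma(t)=t^{N-1}-1$.

\textit{Step 4: the wall passes the point.} Let $\Gamma_0>0$ be the minimum of $|\Gamma|$ on $[\lambda^{-2},\lambda^{10}]\setminus(\lambda^{-1/2},\lambda^{1/2})$. For small $\delta$ and $\eps_0$, whenever $t$ is in this set, $r$ moves toward $\varrho$ by at least $\Gamma_0S/(2c)$ and the test fails. All steps are $o(\varrho)$. So $r$ decreases until it enters $J=[\varrho/\lambda,\lambda\varrho]$, and it stays in $J$ for the rest of the stage. By \eqref{motion}, $w$ moves by at most $(O(\delta)+o(1))\varrho$ before $r$ enters $J$. Fix $\delta$ so small that at that time $R\sin(\phi-j\pi)>\lambda^6\varrho$. For $r\in J$, the $j$th wall lies in $R\sin(\phi-j\pi)\le\lambda^5\varrho$. The point is therefore beyond this wall.

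\textit{Step 5: the point travels to the next wall.} Off the walls, with $r\in J$, the angle increases and
$$c\|w^+-w\|\ge\frac{\delta\varrho^N}{4R\lambda^N}>\tau_j .$$
In case (a), the last inequality holds if we fix $R<\delta/(4\kappa\lambda^2)$. In case (b), it holds with $R=1$ for small $\eps_0$, since $N/(N-1)<\beta$. Hence the point does not return to the $j$th wall, and the last step of the stage starts in a wall.

The angle cannot cross $\phi^*=(j+1)\pi+\arcsin(\lambda^2\varrho/R)$. Indeed, within $o(\varrho)$ of $\phi^*$ the argument of $\chi$ lies in $[\lambda-o(1),\lambda^3+o(1)]$. There $-\chi'$ is bounded below, so $\partial_\phi H>0$ for small $r$, and the angle decreases.

The last step thus starts in wall $j+1$, with $r\in J$ and $R\sin(\phi-(j+1)\pi)\in[\varrho/\lambda,\lambda^5\varrho]$. As $\varrho=\lambda^8\varrho(\eps_{j+1})$, this proves \eqref{ind} for $j+1$. The conditions on $z$ follow from Step 3.

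We conclude that $z,r\to0$, that $\|w\|$ increases to some $R_\infty\in[R,2R]$, and that $\phi\to\infty$ with increments tending to $0$. The cluster set is $\{z=r=0,\ \|w\|=R_\infty\}$. At $\bar x^j$ the angle is $(j+1)\pi+o(1)$, which gives the two cluster points of the accepted points.
\end{proof}

\begin{corollary}[Power rules]\label{powers}
Let $\tau=\kappa\eps^\beta$ with $\kappa,\beta>0$.
\begin{enumerate}
\item[(i)] For constant $d\in(0,1)$, all bounded sequences converge on all semi-algebraic problems if and only if $\beta<1$.
\item[(ii)] For constant $d\in(0,1)$, all bounded sequences converge on all semi-algebraic problems with $f=0$ if and only if $\beta\le1$. The same holds for the class in which $f$ is the indicator of a convex polyhedron.
\item[(iii)] Let $d=d_0\eps^\alpha$ with $0<d_0<1$, $0<\alpha\le1$ and $\bar\eps\le1$. In a structure containing $\exp$, all bounded sequences have finite length on all definable problems if and only if $\beta<1+\alpha$.
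\end{enumerate}
\end{corollary}
\begin{proof}
These rules are admissible in a structure containing $\exp$. Apply Theorems \ref{main}--\ref{circle}.
\end{proof}

\section{Extension}
The proof of Theorem \ref{main}(i) uses little about the smoothing or the inner iteration.

\begin{theorem}\label{general}
Assume (H), and assume that $\partial_\eps^2h$ exists with $|\partial_\eps^2h|\le M/\eps$ on $K\times(0,\bar\eps]$. Let the rule be admissible and satisfy \eqref{crit}. Let a sequence in $K\cap\dom f$ be divided into finite stages $j=0,1,\dots$ such that, for some $\rho,C_0>0$:
\begin{enumerate}
\item[(a)] each step of stage $j$ except the last lowers $F_{\eps_j}$ by at least $\rho\tau_j$ times its length;
\item[(b)] the last step does not increase $F_{\eps_j}$, and it ends at a point with $\dist(0,\hat\partial F_{\eps_j})\le C_0\tau_j$;
\item[(c)] the lengths of the last steps are summable.
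\end{enumerate}
Then the sequence has finite length.
\end{theorem}
\begin{proof}
Let $\bar x^j$ be the end point of stage $j$ and let $e_j=M\Delta_j^2/(2\eps_j)$. Then $F_{\eps_j}(\bar x^j)\le F_{\eps_j}(\bar x^{j-1})\le T_j+e_j$. By (a), stage $j$ without its last step has length at most $(T_j+e_j-F_{\eps_j}(\bar x^j))/(\rho\tau_j)$. Apply Lemma \ref{ledger} and (c).
\end{proof}

We apply this to the three extensions discussed in \cite{ZSC}. Let $f,s$ be definable, let $d\equiv1-\sigma$ and $\tau=\kappa\eps^\beta$, and take proximal gradient steps on $F_\eps$ with $c=\gamma L(\eps)$ and the test of Section 3. In each case, conditions (a)--(c) follow for bounded sequences as in Lemma \ref{basic}.

\emph{Powers of norms.} For $f+s+\sum_i\|B_ix-b_i\|^\nu$ with $0<\nu\le1$, use $h=s+\sum_i(\|B_ix-b_i\|^2+\eps^2)^{\nu/2}$ and $L(\eps)=L_s+\nu\eps^{\nu-2}\sum_i\|B_i\|^2$. In the parameter $\mu=\eps^\nu$ we have $0\le\partial_\mu h\le m$ and $0\le\partial_\mu^2h\le m(2/\nu-1)/\mu$. The cuts remain geometric and the tolerance is $\kappa\mu^{\beta/\nu}$. So bounded sequences have finite length if $0<\beta<\nu$.

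\emph{The nuclear norm.} The problem $f(X)+s(X)+\|X\|_*$ was left for future work in \cite{ZSC}. Use $h=s+\operatorname{tr}(XX^T+\eps^2I)^{1/2}$. The trace is semi-algebraic and smooth for $\eps>0$. It equals $\sum_i\sqrt{\sigma_i(X)^2+\eps^2}$, so \eqref{heps} holds with $m$ the number of rows. Its gradient $(XX^T+\eps^2I)^{-1/2}X$ applies the odd $\eps^{-1}$-Lipschitz function $t/\sqrt{t^2+\eps^2}$ to the singular values. It is therefore $\eps^{-1}$-Lipschitz in the Frobenius norm, and we take $L(\eps)=L_s+1/\eps$. Bounded sequences have finite length if $0<\beta<1$.

\emph{Several blocks.} Let $f=f_1(x_1)+\dots+f_p(x_p)$ in (M), and regard one Gauss--Seidel sweep of proximal gradient steps as a single step. Then \eqref{step} holds with the factor $2$ replaced by $1+\sqrt p$. Bounded sequences again have finite length if $0<\beta<1$.

\section{Application}
For the three applications of \cite{ZSC}, boundedness is automatic. With $d\equiv1-\sigma$ and $\tau=\kappa\eps^\beta$, we obtain convergence from every starting point to a critical point of the \emph{unsmoothed} objective, in the ranges of $\beta$ given below. In each model $\lambda>0$.

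\subsection{Nonconvex sparse least square problem}
Let $F(x)=\frac\lambda2\|Ax-b\|^2+\|x\|_\nu^\nu$ with $0<\beta<\nu\le1$. The function $F$ is coercive, and $F(x^k)\le F_{\eps_0}(x^0)$. By Section 6, the sequence has finite length. For $\nu=1$, its limit $x^*$ is critical by Theorem \ref{main}. For $\nu<1$, passing to the limit in $\nabla F_{\eps_j}(\bar x^j)\to0$ shows that the partial derivatives of $F$ vanish on the support of $x^*$. At the other coordinates the Fr\'echet subdifferential of $|\cdot|^\nu$ is $\RR$. Hence $0\in\partial F(x^*)$.

\subsection{Nonconvex sparse $\ell_1$-norm regression}
Let $F(x)=\lambda\|x\|_0+\|Ax-b\|_1$ with $0<\beta\le1$, which includes the classical rule. Since $F\ge0$, the argument in Step 3 of Theorem \ref{flat} shows that the support is eventually a fixed set $S$. From then on, $x_S^k$ moves in a translate of the range of $A_S^T$. On this affine space $\|A_Sx_S-b\|_1$ is coercive, so the sequence is bounded for every matrix $A$. By Theorems \ref{main} and \ref{flat}, it has finite length and converges to a critical point of $F$.

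\subsection{Nonconvex low-rank matrix recovery}
Let $F(X)=\lambda\rank(X)+\|D-X\|_1$ with $0<\beta<1$. This function is semi-algebraic and coercive, and $f=\lambda\rank$ satisfies (C) and $\partial f=\hat\partial f$. By Theorem \ref{main}, every sequence has finite length and converges to a critical point of $F$. Our results do not decide whether $\beta=1$ is allowed for this particular model.

\end{document}
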